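# Iterating Can Break Ensemble K-Subspaces: Two Orthogonal Subspaces and a Sharp Imbalance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble $K$-subspaces (EKSS) clusters data by counting how often randomly initialized runs of $K$-subspaces (KSS) put two points together. Lipor, Hong, Tan and Balzano proved recovery guarantees for runs with $T=0$ iterations and asked for an extension to $T>0$. We show that their guarantee for noisy data does not extend, even when the algorithm is given the true number and dimension of the subspaces. Our example has two orthogonal $d$-dimensional subspaces of $\mathbb R^{2d}$, carrying fractions $1-p$ and $p<1/2$ of $N$ points with noise level $\sigma$. We assume $d\to\infty$, $\sigma\to0$ and $(d/\sigma)^{12}\le N\le e^d$. After one iteration, the KSS partition is close to one that ignores the labels. If $p<p_*=\frac12(1-\sqrt{2/\pi})$, then with high probability this remains true for every $T\ge1$. If $p>p_*$, it lasts for a logarithmic number of iterations, which we determine to first order, and recovery is then exact. For $p<p_*$, $N=\lceil e^{d/4}\rceil$ and $\sigma=N^{-1/13}$, EKSS is exact with $O(\log N)$ runs at $T=0$. Yet for every $T\ge1$, no rule for combining the partitions from $N^c$ runs is asymptotically better than returning a single cluster.

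## I. Introduction

Data such as face images and motion trajectories are often modeled as lying near a union of linear subspaces. The $K$-subspaces (KSS) algorithm [2], [3] fits this model by alternately assigning points to their nearest candidate subspace and refitting the candidates by PCA. Its output depends on its initialization. The ensemble $K$-subspaces (EKSS) algorithm of Lipor, Hong, Tan and Balzano [1] therefore combines $B$ random starts, each run for $T$ iterations.

The guarantees in [1] concern $T=0$, where the random candidates are never refitted. In the experiments of [1], iterating consistently helped, and extending the analysis to $T>0$ is the first open problem listed there. Since an iteration never increases the KSS cost, one might expect the guarantees to survive.

Our first contribution is an example in which the guarantee for noisy data fails. The subspaces are orthogonal, the noise vanishes, and the candidates have the correct number and dimension. The only difficulty is that the clusters have unequal sizes. EKSS is exact at $T=0$, but for any fixed $T\ge1$ every point acquires a false connection, even with infinitely many runs.

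Our second contribution determines when further iterations repair the damage in this example. The threshold is a minority fraction of $p_*\approx10.1\%$. Above it, we find the number of iterations needed, including its leading constant. Below it, no number suffices with high probability. This gives a lower bound on the ensemble size for every method of combining the partitions.

Section II reviews earlier work, Section III describes the example, and Section IV states the results. Section V concludes, and the Appendix contains the proofs.

## II. Problem Formulation & Related Work

We observe $N$ points in $\mathbb R^D$ near $K$ unknown subspaces and wish to group them by subspace. The *clustering error* is the fraction of mislabeled points, minimized over relabelings. An edge of an affinity graph that joins different true clusters is a *false connection*.

### A. Subspace Clustering

The analysis in [1] shows that the $T=0$ affinity approximates an increasing function of the absolute inner product. It then builds on the theory of thresholded subspace clustering [4]. In particular, [1, Theorem 6] rules out false connections with high probability, for large $B$, when

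$$
q<\frac{N_{\min}}6,\qquad D>6\log N,\qquad
\max_{k\ne l}\operatorname{aff}(\mathcal S_k,\mathcal S_l)+\frac{\sigma(1+\sigma)}{\sqrt{\log N}}\sqrt{\frac{d_{\max}}D}\le\frac1{15\log N}. \tag{1}
$$

Here $q$ is the number of neighbors kept, $N_{\min}$ is the smallest cluster size, and $d_{\max}$ is the largest subspace dimension. The subspace affinity $\operatorname{aff}$ is zero for orthogonal subspaces.

Wang, Liu, So and Balzano [5] later proved that KSS recovers noiseless clusters from a good initialization, which they obtain spectrally. Liu, Wang and Balzano [6] showed that global minimizers of the KSS cost have small error in a low-rank Gaussian mixture with small noise. Neither result describes iterations from a random start.

Failures are known for related algorithms. EM can converge to bad local maxima with three or more Gaussian components [7]. Lloyd's algorithm can stall at its initial partition when the noise and dimension are large relative to the sample size [8], [9]. Our example instead has two components, vanishing noise and many samples. The effect of imbalance on EM for symmetric Gaussian mixtures is studied in [10]. The idea of describing alternating minimization by a low-dimensional deterministic recursion appears, for example, in [11]. We need such a description for unboundedly many iterations on a single sample.

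### B. Consensus Clustering

EKSS is an instance of evidence accumulation [12]. General theory such as [13] bounds the error caused by using finitely many points and base clusterings. Our question is how much those base clusterings reveal about the labels. The arcsine formulas below come from the classical Gaussian sign identity that also underlies random hyperplane hashing [14]. To our knowledge, no earlier work gives a lower bound for iterated EKSS or an imbalance threshold for randomly initialized KSS.

## III. EKSS on Two Orthogonal Subspaces

Let $D=2d$ and write $x=(u,v)\in\mathbb R^d\times\mathbb R^d$. The subspaces are $\mathcal S_1=\{v=0\}$ and $\mathcal S_2=\{u=0\}$. Fix $p\in(0,1/2)$ and draw independent labels $z_i\in\{1,2\}$ with $\mathbb P(z_i=2)=p$. The point $x_i$ is a uniform unit vector $y_i\in\mathcal S_{z_i}$ plus independent $\mathcal N(0,\sigma^2I/D)$ noise. Given the labels, this is the model of [1, Theorem 6].

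All results assume

$$
d\to\infty,\qquad 0<\sigma\to0,\qquad (d/\sigma)^{12}\le N\le e^d. \tag{2}
$$

We run KSS with two candidates of dimension $d$, as recommended in [1] when the true parameters are known. A *state* is a pair of rank-$d$ orthogonal projectors $P_+,P_-$. It partitions the data by

$$
h(x)=\operatorname{sgn}(x^TMx),\qquad M=P_+-P_-,
$$

where $\operatorname{sgn}(0)=1$. State $0$ consists of two independent uniformly random projectors. An iteration replaces each projector by the projector onto the leading $d$ eigenvectors of its cell's second-moment matrix. The output of a run is the partition $h_T$ of state $T$.

The *co-association* $A_{ij}$ is the fraction of $B$ independent runs in which $h_T(x_i)=h_T(x_j)$. EKSS keeps the $q$ largest entries in each row, symmetrizes, and applies spectral clustering. We allow $B=\infty$, meaning the exact co-clustering probability given the data.

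A hat denotes normalization to unit Euclidean or Frobenius norm. In both classes, $(\hat u_i,\hat v_i)$ is uniform on a product of two spheres. These directions are therefore independent of the labels, which motivates the following definition.

**Definition 1 (Blind partitions).** A partition is *blind* if it has the form $\operatorname{sgn}(\hat v^TV\hat u)$ for a matrix $V$. The distance of $h_T$ from the blind partitions is

$$
\eta_T=\min_V\frac1N\#\{i:h_T(x_i)\ne\operatorname{sgn}(\hat v_i^TV\hat u_i)\}.
$$

## IV. Limits of Recovery

Throughout, $d$ is sufficiently large. Constants $C,c>0$ may depend on $p$ and on parameters declared fixed.

### A. The Co-Association Matrix

We first record that the example is easy without iterations.

**Proposition 1 (EKSS is exact at $T=0$).** *Let $N=\lceil e^{d/4}\rceil$, $q=\lceil N^{3/4}\rceil$, $T=0$ and $B\ge C\log N$. Then EKSS has zero clustering error with probability $1-o(1)$.*

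After one iteration, the co-association matrix is uniformly close to a matrix that is independent of the labels.

**Theorem 1 (Iterating creates false connections).** *Let $N=\lceil e^{d/4}\rceil$ and $\log(1/\sigma)=o(d)$. Fix $T\ge1$, $\tau>0$ and $\alpha\in(0,1)$, and let $C\log N\le B\le\infty$. With probability $1-o(1)$,*

$$
\max_{i,j}\left|A_{ij}-\frac12-\frac1\pi\arcsin\big(\langle\hat u_i,\hat u_j\rangle\langle\hat v_i,\hat v_j\rangle\big)\right|\le\tau,
$$

*and for every $q\ge N^\alpha$, every point has a false connection.*

The choice $\sigma=1/d$, $q=\lceil N^{3/4}\rceil$ satisfies (1) with high probability. Thus the statement of [1, Theorem 6] becomes false if $T=0$ is replaced by any fixed $T\ge1$. Any fixed imbalance suffices for this conclusion.

### B. The Imbalance Threshold

Set

$$
\delta=1-2p,\qquad \lambda=\frac{2}{\pi\delta^2},\qquad p_*=\frac{1-\sqrt{2/\pi}}2 .
$$

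Note that $\lambda<1$ exactly when $p<p_*$. The next theorem holds throughout (2), including for polynomial sample sizes.

**Theorem 2 (Sharp threshold for one run).**

*(a) Let $p<p_*$ and fix $\lambda_1\in(\lambda,1)$. With probability at least $1-N^{-c}$,*

$$
\eta_T\le C\big(\sigma\lambda_1^T+N^{-1/6}\big)\qquad\text{for all }T\ge1.
$$

*(b) Let $p_*<p<1/2$, fix $\varepsilon\in(0,1)$, and put $T_*=\log(\sqrt d/\sigma)/\log\lambda$. With probability at least $1-(\sigma/\sqrt d)^c$,*

$$
\eta_T\le(\sigma/\sqrt d)^{\varepsilon/2}\qquad\text{for all }1\le T\le(1-\varepsilon)T_*.
$$

*With probability $1-o(1)$, $h_T$ has zero clustering error for all $T\ge(1+\varepsilon)T_*$.*

### C. A Lower Bound for Every Consensus Rule

A *consensus rule* is any map, possibly randomized, from $B$ partitions of $\{1,\dots,N\}$ to a partition with at most two parts. EKSS with any $q$ is one example. Returning a single cluster has error $p+o(1)$. Let $\mathsf h$ denote binary entropy in nats.

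**Theorem 3 (Ensemble size).** *Every consensus rule applied to $B$ runs with $T$ iterations has expected clustering error at least*

$$
p-\sqrt{B\left(\tfrac12\mathsf h(\mathbb E\eta_T)+\frac{d^2\log N}{N}\right)}.
$$

*This is $p-o(1)$ in each of the following cases:*

1. *$p<p_*$, $T\ge1$ and $B\le\sigma^{-c}$.*
2. *$p<p_*$, $T\ge\log N$ and $B\le N^c$.*
3. *$p>p_*$, $1\le T\le(1-\varepsilon)T_*$ for a fixed $\varepsilon>0$, and $B\le(\sqrt d/\sigma)^c$.*

### D. Discussion of Results

Take $p<p_*$, $N=\lceil e^{d/4}\rceil$ and $\sigma=N^{-1/13}$. Proposition 1 gives exact recovery from $O(d)$ runs at $T=0$. By Theorem 3, every $T\ge1$ requires $e^{\Omega(d)}$ runs merely to improve on the trivial answer. In this example, iterating increases the necessary ensemble size exponentially.

We outline the mechanism here. Both initial cells are dominated by the larger class, so both PCA steps return subspaces close to $\mathcal S_1$. The two candidates tilt in nearly opposite directions, and each point chooses between them according to its noise. The common part of the two tilts is summarized by a scalar $t$, initially of order $\sigma/\sqrt d$. Up to controlled errors, it evolves by

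$$
t\mapsto\Gamma(t)=\frac{2\varphi(t)\mu(t)}{\delta^2-\mu(t)^2},\qquad \mu(t)=2\int_0^t\varphi,
$$

where $\varphi$ is the standard normal density. The blind state $t=0$ has multiplier $\Gamma'(0)=\lambda$.

This description requires the difference of the tilts to be spread over many directions. We prove that it stays spread by using the monotonicity of the KSS cost, which prevents approximation errors from accumulating.

## V. Conclusion

The noisy-data guarantee of [1] cannot be extended to $T>0$ under its original hypotheses. In our example, additional iterations succeed above a minority fraction of $p_*$ and fail below it.

The results concern two complementary orthogonal subspaces and two candidates of the true dimension. They do not cover extra or larger candidates, robust replacements for PCA, or consensus rules that also use the KSS costs. Theorem 2 leaves $p=p_*$ open. Noise is essential to the example, so it does not decide whether the noiseless guarantees of [1] extend.

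## Appendix: Proofs of Theoretical Results

### A. Preliminaries

For matrices, $O$, $O_F$ and $O_*$ denote bounds in the spectral, Frobenius and nuclear norms. Double subscripts on $2d\times2d$ matrices denote $d\times d$ blocks. Put

$$
s=\sigma/\sqrt2,\qquad \nu=N^{-1/4},\qquad \theta=s^{1/10}+1/\log d.
$$

Then $\theta\to0$, $s+d^{-1/2}\le\theta^{10}$, and $\nu/s\le C\min(s^2/d^3,N^{-1/6})$.

Multiplying all points by $\sqrt d$ does not affect KSS. After this scaling, a point is $(w,sg)$ in class 1 and $(sg,w)$ in class 2. Here $w=a+sg'$, the vector $a$ is uniform on the sphere of radius $\sqrt d$, the vectors $g,g'$ are standard Gaussian, and all three are independent.

**Moments.** For fixed $k$ and symmetric $Y$,

$$
\|w^TYw-\operatorname{tr}Y\|_{L^k}\le C(\|Y\|_F+s^2|\operatorname{tr}Y|). \tag{3}
$$

For traceless $Y$, this follows from the Gaussian bound by separating radius and direction. For multiples of $I$, expand $\|w\|^2$.

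If $\|V\|_F\ge1/2$ and $\|V\|\le\kappa_0$, where $\kappa_0$ is a small constant depending on $k$, then

$$
\mathbb E\|Vw\|^{-k}\le\mathbb E\|Vg\|^{-k}\le C. \tag{4}
$$

The first inequality holds because $\mathbb E\|w\|^{-k}\le d^{-k/2}\le\mathbb E\|g\|^{-k}$, by superharmonicity and Jensen's inequality. The second follows by integrating $\mathbb Ee^{-r\|Vg\|^2}\le(1+2r\kappa_0^2)^{-1/(8\kappa_0^2)}$ against $r^{k/2-1}$.

For a random vector $\mathbf f$ and a random scalar $f$, the Bessel and Cauchy–Schwarz inequalities give

$$
\|\mathbb E[\mathbf fw^T]\|_F\le2\|\mathbf f\|_{L^2},\qquad
\|\mathbb E[fgw^T]\|_F\le2\|f\|_{L^2},\qquad
\|\mathbb E[fww^T]\|+\|\mathbb E[fxx^T]\|\le C\|f\|_{L^2}. \tag{5}
$$

**Sampling.** Write $\mathbb E_N$ for the sample mean. Call the sample *regular* if all $\|g_i\|,\|g_i'\|$ lie in $[c\sqrt d,C\sqrt d]$ and, for all signs of quadratic forms $h,h'$,

$$
\|(\mathbb E_N-\mathbb E)[hxx^T]\|_F\le\nu,\qquad |(\mathbb E_N-\mathbb E)[hh']|\le\nu.
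$$

The functions $h$ and $hh'$ form classes of VC dimension $O(d^2)$. By the maximal inequality [15, Theorem 2.14.1], the supremum for each scalar entry has second moment at most $Cd^2/N$. Markov's inequality and chi-squared tail bounds show that the sample is regular with probability at least $1-CN^{-1/6}$. We assume regularity in Lemmas 3–7.

**One iteration.** For a state with partition $h$, define $H=\mathbb E[hxx^T]$ and $G=H_{21}/s$, where the expectation is over a fresh point. By (5), $\|G\|_F\le2$. The next subspaces are the leading eigenspaces of

$$
\Sigma_\pm=\mathbb E_N[(1\pm h)xx^T]
=\operatorname{diag}\big((1-p+s^2)I,(p+s^2)I\big)\pm H+O_F(\nu).
$$

Call a state *bounded* if its subspaces are graphs $\{(u,sW_\pm u)\}$ with $\|W_\pm\|_F\le L$. The constant $L\ge5/\delta$ is fixed in Lemma 7. For such a state, set

$$
W=\tfrac12(W_+-W_-),\qquad Z=\tfrac12(W_++W_-),\qquad \zeta=\|Z\|_F.
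$$

Call it *flat* if also $W\ne0$ and $\|\hat W\|\le2\theta$, and then put $t=\langle Z,\hat W\rangle$. A prime on these quantities refers to the next state, and a subscript $k$ refers to state $k$.

Suppose $\lambda_{\min}((\Sigma_\pm)_{11})-\lambda_{\max}((\Sigma_\pm)_{22})\ge\delta/2$ for one of the signs. By interlacing, the leading $d$ eigenvalues are separated from the others by at least $\delta/2$. The Davis–Kahan $\tan\Theta$ theorem [16] shows that their eigenspace is a graph with

$$
\|W_\pm'\|\le\frac2\delta\big(\|G\|+2\nu/s\big) \tag{6}
$$

in both the spectral and Frobenius norms. In particular, $\|W'_\pm\|_F\le5/\delta$.

The graph of $X$ is invariant under $\Sigma$ exactly when $\Sigma_{21}+\Sigma_{22}X=X(\Sigma_{11}+\Sigma_{12}X)$. Hence, whenever the next state is bounded,

$$
\delta W'_\pm=\pm\big(G+H_{22}W'_\pm-W'_\pm H_{11}-s^2W'_\pm G^TW'_\pm\big)+O_F(\nu/s). \tag{7}
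$$

Averaging the two equations gives

$$
\delta Z'=H_{22}W'-W'H_{11}+O_F(s^2\|G\|\zeta'+\nu/s). \tag{8}
$$

### B. The First Iteration

**Lemma 1 (Gaussian quadratic forms).** *Let $\xi$ be standard Gaussian and $Q=\xi^TF\xi$. Suppose $F$ is symmetric, $\|F\|_F=1$, $\kappa=\|F\|$ is sufficiently small, and $m=\operatorname{tr}F\in[-1,1]$. Then:*

*(a) $\mathbb E\operatorname{sgn}Q=m/\sqrt\pi+O(m^2+\kappa^2+|\operatorname{tr}F^3|)$.*

*(b) $\mathbb E[\operatorname{sgn}(Q)(\xi\xi^T-I)]=F\big(\frac2{\sqrt\pi}I+O(|m|+\kappa)\big)$.*

*(c) For polynomials $f_1,f_2$ of bounded degree, $\mathbb E[|f_1|\mathbf 1\{|Q|\le|f_2|\}]\le C\|f_1\|_{L^2}\|f_2\|_{L^2}$.*

*Proof.* Let $\alpha_j$ be the eigenvalues of $F$. The characteristic function $\chi(r)=\prod_j(1-2ir\alpha_j)^{-1/2}$ satisfies, for all $r\ge0$,

$$
0\le\log|\chi|+r^2\le C\kappa^2r^4,\qquad
\arg\chi=mr-\tfrac43r^3\operatorname{tr}F^3+O(\kappa^3r^5).
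$$

Concavity of the logarithm also gives $|\chi(r)|\le(1+r^2/25)^{-25}$ when $\kappa\le1/10$. Substitution into $\mathbb E\operatorname{sgn}Q=\frac2\pi\int_0^\infty\operatorname{Im}\chi(r)\,dr/r$ proves (a).

The matrix in (b) is diagonal in an eigenbasis of $F$. The same inversion formula gives its entries as

$$
\frac{4\alpha_j}\pi\int_0^\infty\operatorname{Re}\frac{\chi(r)}{1-2ir\alpha_j}\,dr
=\alpha_j\left(\frac2{\sqrt\pi}+O(|m|+\kappa)\right).
$$

For (c), let $\psi$ clip its argument to $[-\epsilon,\epsilon]$, and put $X=\nabla Q/\|\nabla Q\|^2$. For a polynomial $f$ of bounded degree, Gaussian integration by parts gives

$$
\mathbb E[f^2\mathbf 1\{|Q|\le\epsilon\}]
=\mathbb E\big[\psi(Q)\big(f^2\,\xi\cdot X-\operatorname{div}(f^2X)\big)\big]\le C\epsilon\|f\|_{L^2}^2.
$$

The last step uses $|\xi\cdot X|+|\operatorname{div}X|\le C(1+|Q|)/\|F\xi\|^2$, together with (4), hypercontractivity, and $\|\nabla f\|_{L^2}\le C\|f\|_{L^2}$. Now normalize $\|f_1\|_{L^2}=1$ and put $\epsilon=\|f_2\|_{L^2}$. Apply the estimate term by term, using $|f_1|\le1+f_1^2$ and

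$$
\mathbf 1\{|Q|\le|f_2|\}\le\mathbf 1\{|Q|\le\epsilon\}+\sum_{j\ge1}4^{1-j}(f_2/\epsilon)^2\,\mathbf 1\{|Q|\le2^j\epsilon\}.\qquad\square
$$

In the next two lemmas, $M$ belongs to state $0$. Thus $\|M\|\le1$ and $\operatorname{tr}M=0$. Put $m_0=\operatorname{tr}M_{11}$.

**Lemma 2 (The random start).**

*(a) With probability at least $1-Ce^{-cd}$, every block of $M$ has Frobenius norm at least $\sqrt d/3$. The trace of a given block, or of a given product of three blocks, exceeds $r$ in absolute value with probability at most $2e^{-cr^2}$.*

*(b) $\lim_{\kappa\to0}\limsup_{d\to\infty}\mathbb P(|m_0|\le\kappa)=0$.*

*(c) The compression of $2\sqrt d\,M$ to any given four-dimensional subspace converges in law to a GOE matrix with off-diagonal variance one.*

*Proof.* We have $\mathbb E\|M\|_F^2=d$, and each diagonal entry has variance $1/(2d+2)$. Each off-diagonal entry therefore has variance $(1+o(1))/(4d)$.

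An $\ell$-Lipschitz function on $SO(2d)^2$ deviates from its mean by $r$ with probability at most $2e^{-cdr^2/\ell^2}$ [17, Theorem 5.17]. The block norms are $C$-Lipschitz. The traces are $C\sqrt d$-Lipschitz and have mean zero, since $M$ and $-M$ have the same law. This proves (a).

For (b), conjugate $M$ by independent uniform rotations in the coordinate planes $(j,d+j)$, which preserves its law. Given $M$, the new value of $m_0$ is $\sum_jr_j\cos\phi_j$ with independent uniform phases. In terms of the entries $M(j,k)$,

$$
r_j^2=\tfrac14\big(M(j,j)-M(d+j,d+j)\big)^2+M(j,d+j)^2.
$$

Concentration gives $\max_jr_j=o(1)$ and $\sum_jr_j^2\ge1/5$ with probability $1-o(1)$. The Berry–Esseen theorem proves (b).

For (c), the compression of each projector has the law of $(U_1+U_2)^{-1/2}U_1(U_1+U_2)^{-1/2}$, where $U_1,U_2$ are independent $4\times4$ Wishart matrices with $d$ degrees of freedom. This equals $\frac12I+\frac1{4d}(U_1-U_2)+o_{\mathbb P}(d^{-1/2})$, and the central limit theorem applies. $\square$

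Put $\beta=(1+|m_0|)/\sqrt d$. Call the start *typical* if the block-norm bound in Lemma 2(a) holds and $\beta\le\epsilon_0$, for a sufficiently small constant $\epsilon_0$. This has probability at least $1-Ce^{-cd}$.

**Lemma 3 (Both candidates move to the larger cluster).** *From a typical start, state 1 is flat and*

$$
\|W_1\|_F\asymp s,\qquad \|\hat W_1\|\le C/\sqrt d,\qquad
\|\hat W_1-\hat M_{21}\|_F\le C\beta,\qquad \zeta_1\le C\beta s.
$$

*If all the traces in Lemma 2(a) are also at most $\log d$ in absolute value, then $|t_1|\ge c(|m_0|-o(1))s/\sqrt d$.*

*Proof.* We first compare class 1 with a Gaussian. Let $\rho>0$ be independent of the point, with $d\rho^2\sim\chi_d^2$. Then $g_0=\rho a$ is standard Gaussian. Put

$$
\tilde x=(g_0+sg',sg),\qquad x^\circ=\rho x=\tilde x+s(\rho-1)(g',g).
$$

The covariance of $\tilde x$ is $\Lambda=\operatorname{diag}((1+s^2)I,s^2I)$. Since $h$ is scale invariant and $\mathbb E\rho^2=1$, the class-1 version of $H$ is $H^{(1)}=\mathbb E[h(x^\circ)x^\circ x^{\circ T}]$.

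Let $n_1=\|\Lambda^{1/2}M\Lambda^{1/2}\|_F\asymp\sqrt d$. Lemma 1 applies to $Q=\tilde x^TM\tilde x/n_1$, with $m=m_0/n_1$ and $\kappa\le C/\sqrt d$. It gives

$$
\tilde H:=\mathbb E[h(\tilde x)\tilde x\tilde x^T]
=(\mathbb E\operatorname{sgn}Q)\Lambda+\frac1{n_1}\Lambda M\left(\frac2{\sqrt\pi}\Lambda+O(\beta)\right). \tag{9}
$$

We have $|\rho-1|\le|\|g_0\|^2/d-1|$. Using $\operatorname{tr}M=0$, it follows that $|x^{\circ T}Mx^\circ/n_1-Q|$ is dominated by the sum of the absolute values of two bounded-degree polynomials of $L^2$ norm $O(s/\sqrt d)$. Similarly, $g_0^TM_{11}g_0/n_1-Q$ has norm $O(s)$. Write $h^\circ=h(x^\circ)$, $\tilde h=h(\tilde x)$ and $\bar h=h(g_0,0)$. For polynomials $f$ of bounded degree, Lemma 1(c) yields

$$
\mathbb E|(h^\circ-\tilde h)f|\le\frac{Cs}{\sqrt d}\|f\|_{L^2},\qquad
\mathbb E|(\tilde h-\bar h)f|\le Cs\|f\|_{L^2}. \tag{10}
$$

Testing against unit vectors gives $H^{(1)}=\tilde H+O(s/\sqrt d)$.

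The off-diagonal block needs a finer estimate. For $\|Y\|_F=1$, let $f^\circ$ and $\tilde f$ be the values of $v^TYu$ at $x^\circ$ and $\tilde x$. Both are odd in $g$, so

$$
\mathbb E[h^\circ f^\circ-\tilde h\tilde f]
=\mathbb E[(h^\circ-\tilde h)f^\circ]+\mathbb E[(\tilde h-\bar h)(f^\circ-\tilde f)].
$$

The variables $f^\circ$ and $f^\circ-\tilde f$ are dominated, as above, by polynomials of norms $O(s)$ and $O(s/\sqrt d)$. By (10), $H^{(1)}_{21}=\tilde H_{21}+O_F(s^2/\sqrt d)$.

Class 2 is symmetric, with a normalizer $n_2\asymp\sqrt d$ and with $-m_0$ in place of $m_0$. Put $\omega=(1-p)/n_1+p/n_2\asymp d^{-1/2}$. Combining the classes gives

$$
G=s\omega\left(\frac{2(1+s^2)}{\sqrt\pi}M_{21}+O(\beta)\right)+O_F(s/\sqrt d),
\qquad \|H_{11}\|+\|H_{22}\|\le C\beta.
$$

For small $\epsilon_0$, (6) gives $\|W'_\pm\|\le Cs/\sqrt d$. Equation (7) then gives $\delta W_1=G+O_F(\beta s)$, and (8) gives $\zeta_1\le C\beta s$. This proves the first assertion.

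Under the additional trace bounds, (9) and Lemma 1(a) give $H_{jj}=a_jI+b_jM_{jj}+o(d^{-1/2})$, with scalars

$$
a_1-a_2=\omega m_0/\sqrt\pi+o(d^{-1/2}),\qquad b_j=O(d^{-1/2}).
$$

Moreover,

$$
\langle\hat W_1,\hat W_1M_{11}\rangle
=\frac{\operatorname{tr}(M_{12}M_{21}M_{11})}{\|M_{21}\|_F^2}+O(\beta)=o(1),
$$

and likewise $\langle\hat W_1,M_{22}\hat W_1\rangle=o(1)$. Taking the inner product of (8) with $\hat W_1$ gives $\delta t_1=-\omega\|W_1\|_F(m_0+o(1))/\sqrt\pi$. $\square$

### C. Later Iterations

**Lemma 4 (Moments in a flat state).** *In a flat state:*

*(a) $H_{11}=-(1-p)\mu(t)I+O(\theta\zeta)$ and $H_{22}=p\mu(t)I+O(\theta\zeta)$.*

*(b) $G-2\varphi(t)\hat W$ is both $O_F(\theta)$ and $O(\theta^2)$.*

*(c) The distance from the blind partitions is at most $C\zeta+\nu$.*

*(d) If $\zeta\le\theta^5$, then*

$$
\|G\|_F^2\ge\frac2\pi-C(\|\hat W\|+\theta^5),\qquad
\|G\|^4\le C\left(\frac2\pi-\|G\|_F^2\right)_++C\theta^5.
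$$

*Proof.* The projector onto the graph of $X$ has blocks $P_{11}=(I+X^TX)^{-1}$, $P_{21}=XP_{11}$ and $P_{22}=I-(I+XX^T)^{-1}$. The resolvent identity therefore gives

$$
\frac{x^TMx}{4s^2\|W\|_F}=\frac{v^TVu}s-u^TY_1u+v^TY_2v, \tag{11}
$$

where $V=\hat W+O_F(s^2)$ and

$$
Y_1=\tfrac12(Z^T\hat W+\hat W^TZ)+O_*(s^2\zeta),\qquad
Y_2=\tfrac12(Z\hat W^T+\hat WZ^T)+O_*(s^2\zeta).
$$

In particular, $\|Y_j\|_*\le C\zeta$, $\|Y_j\|_F\le C\theta\zeta$ and $\operatorname{tr}Y_j=t+O(s^2\zeta)$.

Consider class 1 and condition on $w$. Then $h=\operatorname{sgn}(g^Tn-b+g^TRg)$, where

$$
n=\frac{Vw}{\|Vw\|},\qquad b=\frac{w^TY_1w}{\|Vw\|},\qquad R=\frac{s^2Y_2}{\|Vw\|}.
$$

By (3) and (4), $\|Vw\|=1+O(\theta)$ and $b=t+O(\theta\zeta)$ in every fixed $L^k$.

Let $\bar h=\operatorname{sgn}(g^Tn-b)$. We claim that for every unit vector $\mathbf e$,

$$
\mathbb E_g\big[(1+(\mathbf e^Tg)^2)\mathbf 1\{h\ne\bar h\}\big]\le C\|R\|_*\le\frac{Cs^2\zeta}{\|Vw\|}. \tag{12}
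$$

To see this, write $g=\gamma n+g_\perp$. A disagreement implies $|\gamma-b|\le2\|R\|_*\gamma^2+2g_\perp^T|R|g_\perp$, where $|R|=(R^2)^{1/2}$. Given $g_\perp$, the set of such $\gamma$ with $j-1\le|\gamma|<j$ has Gaussian measure at most

$$
4\varphi(j-1)\big(\|R\|_*j^2+g_\perp^T|R|g_\perp\big).
$$

Multiply by $1+2j^2+2(\mathbf e^Tg_\perp)^2$, sum over $j$, and average to obtain (12).

Direct integration gives

$$
\mathbb E_g\bar h=-\mu(b),\qquad \mathbb E_g[\bar hg]=2\varphi(b)n,\qquad
\mathbb E_g[\bar hgg^T]=-\mu(b)I+2b\varphi(b)nn^T.
$$

By (5) and (12), the class-1 diagonal blocks are $-\mu(t)I+O(\theta\zeta)$ and $O(s^2\zeta)$. The class-1 version of $G$ is

$$
\mathbb E[2\varphi(b)nw^T]+O_F(s^2)
=V\,\mathbb E\left[\frac{2\varphi(b)}{\|Vw\|}ww^T\right]+O_F(s^2)
=V\big(2\varphi(t)I+O(\theta)\big)+O_F(s^2).
$$

For class 2, replace $(V,Y_1,Y_2)$ by $(V^T,-Y_2,-Y_1)$ and exchange the blocks. This proves (a) and (b). Since $\mathbb P_g(\bar h\ne\operatorname{sgn}(g^Tn))\le|b|$, (12) and regularity prove (c).

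For (d), put $\Psi=\mathbb E[nw^T]$. A singular value decomposition of $V$ shows that $\Psi$ also equals its class-2 counterpart $\mathbb E[w(V^Tw)^T/\|V^Tw\|]$. Hence (5) gives

$$
G=\sqrt{2/\pi}\,\Psi+O_F(\zeta+s^2).
$$

The first bound in (d) follows from

$$
\|\Psi\|_F\|V\|_F\ge\langle\Psi,V\rangle=\mathbb E\|Vw\|\ge1-C(\|\hat W\|+s^2).
$$

For the second, observe that

$$
\mathbb E(1-\|\Psi w\|)^2\le\mathbb E\|n-\Psi w\|^2=1-(1-s^2)\|\Psi\|_F^2.
$$

If $\mathbf e$ is a leading right singular vector of $\Psi$, the fourth moments of $w$ give

$$
\mathbb E\big[(\|\Psi w\|^2-1)((\mathbf e^Tw)^2-1)\big]=2\|\Psi\|^2+O(s^2+1/d).
$$

By Cauchy–Schwarz and (3), the left side is at most $C(\mathbb E(1-\|\Psi w\|)^2)^{1/2}$. Combining these estimates proves (d). $\square$

**Lemma 5 (The scalar recursion).** *If a flat state is followed by a bounded state, then $|\mu(t)|\le\delta-c$ and*

$$
\|\hat W'-\hat W\|_F\le C\theta,\qquad
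\|\hat W'\|\le\|\hat W\|+C\theta^2,\qquad
Z'=\Gamma(t)\hat W'+O_F(\theta\zeta+\nu/s).
$$

*Proof.* Lemma 4 and (7) give

$$
(\delta\mp\mu(t))W'_\pm=\pm2\varphi(t)\hat W+R_\pm,
$$

where $\|R_\pm\|_F\le C\theta$ and $\|R_\pm\|\le C\theta^2+C\theta\|W'_\pm\|$. Since $|t|\le L$ and $\|W'_\pm\|_F\le L$, we obtain $|\delta\mp\mu(t)|\ge c$.

If either factor were negative, the lower diagonal block of the corresponding $\Sigma_\pm$ would dominate the upper one by a constant. The $\tan\Theta$ theorem would put its leading eigenspace within $O(s)$ of $\mathcal S_2$, contradicting boundedness. So both factors are at least $c$. It follows that $\|W'_\pm\|\le C\theta$ and

$$
W'=\frac{2\delta\varphi(t)}{\delta^2-\mu(t)^2}\hat W+R,\qquad \|R\|_F\le C\theta,\quad\|R\|\le C\theta^2.
$$

Normalizing proves the claims about $\hat W'$. Finally, (8) reads $\delta Z'=\mu(t)W'+O_F(\theta\zeta+s^2\zeta'+\nu/s)$. Since $|\mu(t)|\le\zeta$, this first gives $\zeta'\le C(\zeta+\nu/s)$ and then the formula for $Z'$. $\square$

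The $C\theta^2$ losses in Lemma 5 could accumulate over a long run. The next lemma removes them near the blind partitions.

**Lemma 6 (Flatness persists).** *From a typical start, suppose states $1,\dots,k$ are flat and $\zeta_1,\dots,\zeta_k\le\theta^5$. Then state $k+1$ is flat, with $\|\hat W_{k+1}\|\le\theta$.*

*Proof.* For every $j\le k$, Lemma 4(a), (6) and (7) show that state $j+1$ is bounded, with $\delta W'_\pm=\pm G_j+O_F(\theta^5)$.

Let $J_j=\sum_\pm\operatorname{tr}(P'_\pm\Sigma_\pm)$, evaluated at state $j$. Up to an additive constant, this is $-2/N$ times the sum of squared residuals after refitting. Reassigning and refitting cannot increase that sum, so $J_j$ is nondecreasing.

The trace of $\Sigma$ on an invariant graph of $X$ is $\operatorname{tr}\Sigma_{11}+\langle\Sigma_{21},X\rangle$. Therefore

$$
J_j=2\,\mathbb E_N\|u\|^2+\frac{2s^2}\delta\big(\|G_j\|_F^2+O(\theta^5)\big).
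$$

Compare $j=k$ with $j=1$, and use Lemmas 3 and 4(d):

$$
\|G_k\|_F^2\ge\|G_1\|_F^2-C\theta^5\ge2/\pi-C'\theta^5.
$$

The constants do not depend on $k$. Lemma 4(d) now gives $\|G_k\|\le C\theta^{5/4}$, and hence $\|\hat W_{k+1}\|\le C\theta^{5/4}\le\theta$. $\square$

**Lemma 7 (Escape implies recovery).** *The constant $L$ can be chosen so that the following holds. If state $k$ is flat and state $k+1$ is not bounded, then $h_T$ has zero clustering error for all $T\ge k+2$.*

*Proof.* The constants $C$ in this proof do not depend on $L$. Exchanging the candidates if necessary, assume $t_k\ge0$. By Lemma 4(a) and (6), $P'_-$ projects onto a graph with $\|W'_-\|_F\le5/\delta$. Thus $P'_+$ violates boundedness.

Put $\ell^2=\operatorname{tr}(P'_+)_{22}$, the sum of the squared sines of its principal angles with $\mathcal S_1$. Since $sL\le1$ for large $d$, the violation implies $\ell\ge sL/2$.

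Every rank-$d$ projector satisfies $\operatorname{tr}(I-P_{11})=\operatorname{tr}P_{22}\ge\|P_{21}\|_F^2$. Expanding both projectors around $\operatorname{diag}(I,0)$ gives, for large $d$,

$$
x^TM'x/\ell^2=\mp w^TYw+R,\qquad \mathbb E|R|\le C/L.
$$

The minus sign holds in class 1, with $Y=(I-(P'_+)_{11})/\ell^2$. The plus sign holds in class 2, with $Y=(P'_+)_{22}/\ell^2$. In both cases $Y\succeq0$ and $\operatorname{tr}Y=1$.

A coordinate $w_1$ of $w$ has bounded density, so Jensen's inequality gives $\mathbb E(w^TYw)^{-1/4}\le\mathbb E|w_1|^{-1/2}\le C$. Apply Markov's inequality to the events $w^TYw\le L^{-1/2}$ and $|R|\ge L^{-1/2}$. This shows that $h_{k+1}$ misclassifies a fresh point with probability at most $CL^{-1/8}$.

By (5), the two matrices in the following PCA step are within $CL^{-1/16}+o(1)$ of $2(1-p)\operatorname{diag}(I,0)$ and $2p\operatorname{diag}(0,I)$ in spectral norm. Choose $L$ so large that their leading projectors are within $1/10$ of the true ones. Every point of a regular sample makes an angle $o(1)$ with its own subspace, so all points are then classified correctly. The error on a fresh point is also $o(1)$, so the same argument applies at every later iteration. $\square$

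### D. Proof of Proposition 1

Two centered jointly Gaussian variables with correlation $r$ have equal signs with probability $\frac12+\frac1\pi\arcsin r$. By Lemma 2(c), the initial quadratic forms at $x_i$ and $x_j$ have limiting correlation $\langle\hat x_i,\hat x_j\rangle^2$. The co-clustering probabilities converge uniformly, since any sequence of angles has a convergent subsequence.

Put $r_{ij}=\langle\hat y_i,\hat y_j\rangle^2$. The noise changes all angles by $o(1)$. For any fixed $\tau>0$ and $B\ge C\log N$, Hoeffding's inequality therefore gives

$$
\max_{i,j}\left|A_{ij}-\tfrac12-\tfrac1\pi\arcsin r_{ij}\right|\le\tau
$$

with probability $1-o(1)$.

Across classes, $r_{ij}=0$. Within a class, $\mathbb P(r_{ij}\ge r)=(1-r)^{d/2+o(d)}$. Each class has $e^{d/4+o(d)}$ points, and $q=e^{3d/16+o(d)}$. Chernoff and union bounds show that, with high probability, every row has more than $q$ entries with $r_{ij}\ge0.10$ and fewer than $q$ with $r_{ij}\ge0.13$. For small $\tau$, thresholding thus creates no false connections and keeps every pair with $r_{ij}\ge0.14$.

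Take two points of one class and change a sign so that $\langle\hat y_i,\hat y_j\rangle\ge0$. Let $b$ be their unit bisector. A third unit vector whose projection onto their plane is within $0.005$ of $0.55b$ has squared inner product above $0.14$ with both. This event has probability at least $0.69^{d/2+o(d)}\ge e^{-d/5}$. So, with high probability, every pair in a class has a common neighbor.

The connected components are therefore the two classes, and spectral clustering recovers them [1, Proposition 1]. $\square$

### E. Proof of Theorem 1

Fix a regular sample. Let $M$ be the initial matrix, and let $\mathcal E$ be the event that the start is typical and $|m_0|\le\log d$. Then $\mathbb P(\mathcal E)=1-o(1)$.

Run KSS from the same start with $\mathbb E$ in place of $\mathbb E_N$. Lemmas 3–6 also apply to this population run. On $\mathcal E$, its states $1,\dots,T$ are flat, with

$$
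\zeta_k\le Cs,\qquad \|W_k\|_F\ge cs,\qquad \|\hat W_k-\hat M_{21}\|_F=o(1).
$$

All its PCA steps have eigengap at least $\delta/2$.

Let $\Delta_k$ be the Frobenius distance between the matrices $P_+-P_-$ of the two runs at state $k$, so $\Delta_0=0$. Given the noiseless point, the population decision statistic is a quadratic polynomial $f$ in Gaussian noise with $\|f\|_{L^2}\ge cs^4$. The Carbery–Wright inequality [18] gives $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\le C\sqrt\epsilon$.

The two partitions can disagree only if $|f|\le\Delta_k^{1/2}$ or $\|x\|^2\ge\Delta_k^{-1/2}$. This has probability at most $C\Delta_k^{1/4}/s^2+Cd\Delta_k^{1/2}$. Cauchy–Schwarz, regularity and the Davis–Kahan theorem then give, for $\Delta_k\le1$,

$$
\Delta_{k+1}\le C\nu+(d/s)^C\Delta_k^{1/8}.
$$

Since $T$ is fixed, $\nu\le e^{-d/16}$ and $d/s=e^{o(d)}$, we obtain $\Delta_T\le e^{-cd}$. With the normalization of the population run in (11), the two decision statistics thus differ by $o(1)$ at every data point.

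The population run is equivariant under $O(d)\times O(d)$, and both $\mathcal E$ and the law of the start are invariant. For a data point $(w,sg)$ of class 1, averaging over the start therefore gives

$$
\mathbb E\big[\mathbf 1_{\mathcal E}(g^T(V-\hat M_{21})w)^2\big]
=\frac{\|g\|^2\|w\|^2}{d^2}\,\mathbb E\big[\mathbf 1_{\mathcal E}\|V-\hat M_{21}\|_F^2\big]=o(1).
$$

The same averaging bounds the expected absolute values of the other two terms of (11) by $C\,\mathbb E[\mathbf 1_{\mathcal E}\zeta_T]=o(1)$. Class 2 is symmetric. By Lemma 2(c), the remaining term $g^T\hat M_{21}w$ has vanishing probability of being $o(1)$. Consequently, uniformly in $i$,

$$
\mathbb P\big(h_T(x_i)\ne\operatorname{sgn}(\hat v_i^TM_{21}\hat u_i)\big)=o(1).
$$

These bilinear forms have limiting correlations $\gamma_{ij}=\langle\hat u_i,\hat u_j\rangle\langle\hat v_i,\hat v_j\rangle$. The Gaussian sign identity and Hoeffding's inequality prove the bound on $A$, as in Proposition 1.

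For fixed $r\in(0,1)$ and $i\ne j$, we have $\mathbb P(\gamma_{ij}\ge r)=(1-r)^{d+o(d)}$. Indeed, the joint density of the two inner products $a,b$ is proportional to $((1-a^2)(1-b^2))^{(d-3)/2}$. On $\{ab\ge r\}$ it is maximized at $a=b=\sqrt r$.

Choose $r_1<r_2$ with $\log(1-r_1)=-(1-\alpha/2)/4$ and $\log(1-r_2)=-(1-\alpha/4)/4$. With high probability, every row has fewer than $N^\alpha$ entries with $\gamma_{ij}\ge r_1$. Since the $\gamma_{ij}$ are independent of the labels, every row also has an entry from the other class with $\gamma_{ij}\ge r_2$. Decreasing $\tau$ if necessary, that entry of $A$ exceeds all entries with $\gamma_{ij}<r_1$. It is therefore retained. $\square$

### F. Proof of Theorem 2

The sample is regular and the start is typical with probability at least $1-N^{-c}$, because $N\le e^d$. Work on this event. Since $\Gamma(t)=\lambda t(1+O(t^2))$, Lemmas 5 and 6 show that, as long as $\zeta_1,\dots,\zeta_k\le\theta^5$, state $k+1$ is flat and

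$$
\zeta_{k+1}\le(\lambda+C\theta)\zeta_k+C\nu/s. \tag{13}
$$

**Part (a).** Lemma 3 gives $\zeta_1\le Cs$. Induction in (13) yields

$$
\zeta_k\le C(s\lambda_1^k+\nu/s)\le\theta^5\qquad\text{for all }k\ge1.
$$

Lemma 4(c) completes the proof.

**Part (b), before $T_*$.** Put $\varrho=\sqrt d/\sigma$. By Lemma 2(a) and (2), we may also assume $|m_0|\le\varrho^{\varepsilon/8}$, with total failure probability at most $\varrho^{-c}$. Then $\zeta_1\le C\varrho^{-1+\varepsilon/8}$. For $k\le(1-\varepsilon)T_*$, induction in (13) gives

$$
\zeta_k\le\varrho^{-7\varepsilon/8+o(1)}\le\theta^5.
$$

Apply Lemma 4(c) again.

**Part (b), after $T_*$.** We first show that

$$
|\Gamma(t)|\ge\lambda|t|\qquad\text{whenever }|\mu(t)|<\delta. \tag{14}
$$

Assume $t>0$. Since $\lambda>1$, we have $\delta<0.8<\mu(\sqrt3)$, so $r=t^2/3\le1$. Jensen's inequality gives $\mu(t)\ge\sqrt{2/\pi}\,te^{-t^2/6}$. Hence

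$$
\frac{2\varphi(t)\mu(t)}t+\mu(t)^2\ge\frac2\pi\big(e^{-2r}+3re^{-r}\big)\ge\frac2\pi,
$$

because $3r\ge2\sinh r$ on $[0,1]$. Thus $2\varphi(t)\mu(t)/t\ge\lambda\delta^2-\mu(t)^2\ge\lambda(\delta^2-\mu(t)^2)$, which is (14).

Fix a small $\kappa>0$. Suppose $\kappa\le|m_0|\le1/\kappa$ and the additional trace bounds of Lemma 3 hold. Then $|t_1|\asymp\zeta_1\asymp s/\sqrt d$, with constants depending on $\kappa$, and $\nu/s=o(|t_1|)$. By Lemma 5, (14) and induction, as long as a flat state is followed by a bounded one,

$$
|t_{k+1}|\ge(\lambda-o(1))|t_k|,\qquad \zeta_{k+1}\le2|t_{k+1}|, \tag{15}
$$

where the $o(1)$ is uniform in $k$.

Lemma 6 gives $\|\hat W_k\|\le\theta$ up to and including the first index with $\zeta_k>\theta^5$. Since $|t_k|\le L$ in a bounded state, (15) can hold for only $C\log(1/\theta)$ further steps. By Lemma 5, these steps increase $\|\hat W_k\|$ by at most $C\theta^2\log(1/\theta)=o(\theta)$ in total. So the states remain flat until boundedness fails.

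By (15), boundedness fails within

$$
\frac{\log(L/|t_1|)}{\log(\lambda-o(1))}+2=(1+o(1))T_*
$$

iterations. Lemma 7 then gives exact recovery from the next iteration onward. By Lemma 2, the limiting probability of our assumptions tends to one as $\kappa\to0$. $\square$

### G. Proof of Theorem 3

Let $\Omega=(\hat u_i,\hat v_i)_{i\le N}$, which is independent of the label vector $z$. Describe each base clustering by a nearest blind partition and the set of points where the two disagree.

Blind partitions are halfspace labelings of the matrices $\hat v_i\hat u_i^T\in\mathbb R^{d^2}$. Given $\Omega$, there are at most $(N+1)^{d^2}$ of them by Sauer's lemma. By subadditivity and concavity, the disagreement set has entropy at most $N\mathsf h(\mathbb E\eta_T)$.

Let $\tilde z$ be the consensus output after optimal relabeling, which costs at most one further bit. The data processing inequality bounds the mutual information by

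$$
I(z;\tilde z)\le B\big(d^2\log(N+1)+N\mathsf h(\mathbb E\eta_T)\big)+\log2
\le B\big(2d^2\log N+N\mathsf h(\mathbb E\eta_T)\big).
$$

The labels are independent, so $\sum_iI(z_i;\tilde z_i)\le I(z;\tilde z)$. A guess independent of $z_i$ errs with probability at least $p$. Pinsker's inequality therefore gives

$$
\mathbb P(\tilde z_i\ne z_i)\ge p-\sqrt{I(z_i;\tilde z_i)/2}.
$$

Averaging over $i$ and applying Jensen's inequality proves the bound.

In the three listed cases, Theorem 2 and (2) bound $\mathbb E\eta_T$ by $\sigma^{c'}$, $N^{-c'}$ and $(\sigma/\sqrt d)^{c'}$, respectively, for some $c'>0$. Also $d^2\log N/N\le N^{-1/2}$. Taking $c$ sufficiently small finishes the proof. $\square$
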